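\documentclass[a4paper,onecolumn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}
\title{Entanglement cost of worst-case block shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block shadows measure $m$ blocks of qubits independently, and their variance in fidelity estimation can grow as $3^m$. We ask how much entanglement between the blocks is needed to remove this growth. Let the blocks share Bell pairs along an arbitrary network. Delete each pair with probability $1/2$, and let $c$ be the number of connected components that remain. For blocks of at least logarithmic size, we prove that the best worst-case overhead lies between a constant times $\E[2^c]$ and $\E[3^c]$, two quantities that are polynomially related. The upper bound is achieved by ordinary block Clifford measurements that include the Bell pairs. It follows that $\frac12m\log_2m\pm\mathcal O(m)$ pairs per copy are necessary and sufficient to match global Clifford measurements, however large the blocks are. With $N$ pairs per copy, worst-case fidelity estimation takes $\exp[\Theta(m4^{-N/m})]$ copies up to constant factors, even with adaptive measurements and arbitrary post-processing. Trees and nearest-neighbor rings, including the staggered two-layer circuit, need asymptotically twice the optimal number of pairs.
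\end{abstract}

\section{Introduction}

Classical shadows turn copies of a quantum state into a classical record from which observables chosen later can be predicted~\cite{HKP}. With global random Clifford measurements, the variance for an observable $O$ is at most $3\|O\|_2^2$. A constant number of copies then gives the fidelity with any given pure state to constant accuracy. Such measurements entangle the whole device. This is demanding on a single chip, and more so on a processor made of modules, where entanglement between modules is much harder to supply than gates inside one.

Cho and Kim~\cite{CK} studied block shadows, in which $n$ qubits are divided into $m=n/k$ blocks and each block receives an independent random Clifford gate. When $k2^k=\Omega(n)$, these measurements perform like global ones on typical states. In the worst case, however, the factor $3$ becomes $3^{m}$, and block-product states attain this growth rate. The known remedy is a second, staggered layer of blocks~\cite{SHH,COK}.

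The second layer supplies entanglement across the block boundaries. This raises a quantitative question. \emph{How much entanglement must the blocks share to remove the factor $3^m$, and where should it be placed?}

\subsection{Contributions and scope}

We first show that no gate between blocks is needed. It suffices to attach a known entangled ancilla state to the input and to take ordinary block shadows of the enlarged blocks. For a network of Bell pairs, the number of blocks in $3^m$ is then replaced by the number of percolation clusters of the network. We prove a converse for every network, with base $2$ in place of $3$ (Theorem~\ref{thm:network}). Optimizing over networks determines the number of Bell pairs, including its leading constant (Theorem~\ref{thm:budget}). Finally, an entanglement monotone shows that adaptivity, nonlinear estimators and multipartite resource states do not improve this tradeoff (Theorems~\ref{thm:adaptive} and~\ref{thm:beta}).

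All results concern the worst case over states and observables. Copies are measured one at a time, operations are noiseless, and the observable is revealed after the measurements. Our upper bounds hold for every block size. They match the lower bounds, up to constant factors in the exponent and in the prefactor, in the regime $k2^k=\Omega(n)$ of Ref.~\cite{CK}.

\subsection{Related work}

Schuster, Haferkamp and Huang~\cite{SHH} showed that two staggered layers of logarithmic-size blocks form approximate designs, which give shadows with a small bias. Cho, Oh and Kim~\cite{COK} obtained an unbiased estimator with variance $\mathcal O(\|O\|_2^2)$ for the two-layer Clifford ring when $k2^{k/2}=\Omega(n)$. They left open the optimal tradeoff among connectivity, ancillas and depth. We treat the connectivity between blocks. We show that their block-size condition is necessary for that architecture, and we halve its entanglement cost by using a different network. Other resources that have been studied include the number of measurement settings for shadows~\cite{YCZ} and two-party quantum communication for inner product estimation~\cite{GHYZ}.

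Known limitations of local measurements concern blocks that share no entanglement. Lancien and Winter~\cite{LW} showed that the distinguishability norm of a product of uniform measurements can be smaller than the Hilbert--Schmidt norm by a factor exponential in the number of parties. Gupta, He and O'Donnell~\cite{GHO} showed that product-basis measurements cannot efficiently distinguish a superposition of random product states from the corresponding mixture. We use their pair of states. Our analysis differs because we allow feed-forward and shared entanglement, and use the fact that the target is not known in advance. Bounds for general estimators are needed here, since changing the post-processing of shadow data can reduce the variance exponentially~\cite{CMD}.

Several of our tools are standard. Moments of random tensor networks are partition functions of permutation spin models~\cite{Hayden}, and Potts partition functions count percolation clusters~\cite{FK}. The role of subsystem purities in shadow estimation is developed in Ref.~\cite{HCY}. The monotone we use is a fractional moment of a multipartite Husimi function. Such moments and the associated Wehrl entropies were proposed as entanglement measures in Refs.~\cite{Sugita,MZ}. Our bound for trees also has a classical relative in recursive tensor sketching, where a sketch dimension linear in the number of tensor factors suffices~\cite{Ahle}.

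\section{Classical shadow on a network}

Write $d=2^k$ for the block dimension, $D=d^m=2^n$, and
\begin{equation}
    \alpha=\frac{n}{k2^k}=\frac md .
\end{equation}
The condition $k2^k=\Omega(n)$ means $\alpha=\mathcal O(1)$. We use $\|\cdot\|_p$ for Schatten norms.

A \emph{network} is a multigraph $G$ on the $m$ blocks. Each edge is one Bell pair, held in ancilla qubits at its two endpoints, and $\ket{\Phi_G}$ is the product of these pairs. For $S\subseteq[m]$, let $\cut(S)$ be the number of pairs with exactly one end in $S$.

A \emph{$G$-assisted measurement} of $\rho$ is a measurement of $\rho\otimes\proj{\Phi_G}$ by finitely many rounds of local operations and classical communication (LOCC) among the blocks. Local ancillas and shared randomness are free. By teleportation, this model includes sending one qubit along each edge.

A \emph{shadow scheme} consists of such a measurement and a Hermitian snapshot $\hat\rho_y$ for each outcome $y$, such that $\E[\hat\rho]=\rho$ for all $\rho$. The snapshot need not come from an inverse shadow channel. The shadow norm of the scheme and the optimal overhead of the network are
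\begin{equation}
    \|O\|_{\rm sh}^2=\max_\rho\E\big[\Tr(O\hat\rho)^2\big],
    \qquad
    \kappa(G)=\inf_{\text{schemes}}\ \max_{O=O^\dagger\ne0}\frac{\|O\|_{\rm sh}^2}{\|O\|_2^2}.
\end{equation}
By the median-of-means argument of Ref.~\cite{HKP},
\begin{equation}\label{eq:mom}
    T=\mathcal O\big(\kappa(G)\,\epsilon^{-2}\log(2M/\delta)\big)
\end{equation}
copies predict $M$ observables with $\|O\|_2\le1$ to accuracy $\epsilon$, with failure probability $\delta$. In this notation, the worst-case bound of Ref.~\cite{CK} says that $\kappa\le3^m$ for the network without edges.

\section{Block shadow with Bell pairs}

Block $i$ and its halves of the Bell pairs form a register of dimension $q_i=2^{k+\deg i}$. We apply an independent random Clifford gate $U_i$ to this register and measure it in the computational basis, with outcome $b_i$. The snapshot is
\begin{equation}\label{eq:snapshot}
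    \hat\rho=\bra{\Phi_G}\,\hat\omega\,\ket{\Phi_G},
    \qquad
    \hat\omega=\bigotimes_{i=1}^m\Big((q_i+1)\,U_i^\dagger\proj{b_i}U_i-I\Big).
\end{equation}
Here $\hat\omega$ is the usual block shadow of $\rho\otimes\proj{\Phi_G}$, so $\hat\rho$ is unbiased. The blocks do not communicate during the measurement.

The performance of this scheme is governed by percolation. Delete each edge of $G$ independently with probability $1/2$, and let $c$ be the number of connected components, counting isolated blocks. The deletion is only a device of the analysis. Set
\begin{equation}\label{eq:Z}
    Z(G)=\E[2^c]=\sum_{S\subseteq[m]}2^{-\cut(S)} .
\end{equation}

\begin{theorem}\label{thm:network}
For every network $G$ and every block size,
\begin{equation}
    e^{-\alpha}\,\E[2^c]\ \le\ \kappa(G)\ \le\ \min\big\{\E[3^c],\ \E[2^c]^2\big\}.
\end{equation}
The snapshot in Eq.~\eqref{eq:snapshot} satisfies the upper bound (Appendices~\ref{appx:upper} and~\ref{appx:lower}).
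\end{theorem}

Thus, for $\alpha=\mathcal O(1)$, a family of networks matches global Clifford measurements up to a constant factor if and only if $Z(G)$ is bounded. In that case the simple scheme in Eq.~\eqref{eq:snapshot} already does so. Table~\ref{tab:networks} gives three examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
\hline
Network & $\E[x^c]$\\
\hline
No Bell pairs & $x^m$\\
Tree with $r_e$ pairs on link $e$ & $x\prod_e\big(1+(x-1)2^{-r_e}\big)$\\
Ring with $r$ pairs on each link & $\big(1+(x-1)2^{-r}\big)^m+(x-1)(1-2^{-r})^m$\\
\hline
\end{tabular}
\caption{Cluster generating functions. Theorem~\ref{thm:network} uses $x=2$ and $x=3$. A link with $r$ pairs breaks with probability $2^{-r}$.}
\label{tab:networks}
\end{table}

On a chain with $r$ pairs per link, the factor $3^m$ becomes $3(1+2^{1-r})^{m-1}$. Each further pair per link roughly halves the exponent, and the block size plays no role. The post-processing also remains simple. The estimate is $\Tr[(O\otimes\proj{\Phi_G})\hat\omega]$, where $\hat\omega$ is a product operator and $\proj{\Phi_G}$ is a matrix product operator of bond dimension $4^r$. If $O$ has bond dimension $\chi_O$, the cost is polynomial in $m$, $\chi_O$, $2^k$ and $2^r$.

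The lower bound also applies to circuits without ancillas. Consider the two-layer ring of Ref.~\cite{COK}, and take the supports of the first-layer gates as the blocks. The second layer can be implemented by teleporting half of each block to its neighbor, so it is an assisted measurement on a ring with $r=k/2$. The proof of Theorem~\ref{thm:network} gives $(1+1/d)^{-m}$ in place of $e^{-\alpha}$. The overhead of this architecture is therefore at least
\begin{equation}
    \left(\frac{1+2^{-k/2}}{1+2^{-k}}\right)^{n/k}
    =\exp\!\left[\Omega\!\left(\frac{n}{k2^{k/2}}\right)\right].
\end{equation}
Hence the sufficient condition $k2^{k/2}=\Omega(n)$ of Ref.~\cite{COK} is necessary, for every choice of gates and every unbiased snapshot.

\section{Number of Bell pairs}

Table~\ref{tab:networks} shows that a tree or a ring needs $m\log_2m-\mathcal O(m)$ pairs to keep $Z(G)$ bounded. The best network needs half as many. Let $\kappa_N$ be the minimum of $\kappa(G)$ over networks with at most $N$ pairs. Let $\Delta=2N/m$, the average number of entangled ancillas that this budget allows per block.

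\begin{theorem}\label{thm:budget}
For $m\ge12$ and $N\ge0$,
\begin{equation}
    e^{-\alpha}\,2^{\,m2^{-\Delta}}\ \le\ \kappa_N\ \le\ 4\exp\!\big(190\,m\,2^{-6\lfloor\Delta/6\rfloor}\big).
\end{equation}
The upper bound holds for a circle of blocks in which any two blocks at distance $1$, $2$ or $3$ share $\lfloor\Delta/6\rfloor$ pairs (Appendix~\ref{appx:budget}).
\end{theorem}

In particular, $\frac12m\log_2m+7m$ pairs give $\|O\|_{\rm sh}^2\le9\|O\|_2^2$ for all $O$. Conversely, when $\alpha=\mathcal O(1)$, any constant overhead requires $\frac12m\log_2m-\mathcal O(m)$ pairs.

The factor of two has a simple origin. Every network pays for blocks that become isolated under deletion. A long ring pays more, because each broken link after the first creates a cluster, and a link contains only half of the pairs of a block. With links up to distance three, severing the circle at one place is as unlikely as isolating a block.

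Some condition on $\alpha$ is needed in the converse. Teleporting every block to one place uses $k(m-1)$ pairs, which is cheaper when the blocks are very small.

\section{Adaptive measurements and general estimators}

An unbiased snapshot is only one way to use measurement data. We now consider a general \emph{fidelity protocol} with $T$ rounds. In each round, the blocks receive one copy of $\rho$ and a fresh pure resource state $\Phi$, and perform an LOCC measurement. Both the resource and the measurement may depend on all earlier outcomes. No quantum memory is kept between rounds. At the end, a pure target $\psi$ is revealed, and the record may be processed in any way. For all $\rho$ and $\psi$, the output must be within $1/4$ of $\bra\psi\rho\ket\psi$ with probability at least $2/3$.

For an $m$-partite vector $\Psi$, define
\begin{equation}
    \beta(\Psi)=\E\,\big|\ip{g_1\otimes\cdots\otimes g_m}{\Psi}\big|,
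\end{equation}
where the $g_i$ are independent standard complex Gaussian vectors. For a unit vector, $\beta\le1$, and a small value means that a random product measurement has a very uneven outcome distribution. We prove that $\beta^2$ cannot increase on average under LOCC. The resource therefore limits every measurement that can be made from it.

\begin{theorem}\label{thm:adaptive}
If every resource state used by a fidelity protocol satisfies $\beta(\Phi)\le\beta_0$, then
\begin{equation}
    T\ \ge\ \tfrac16\,e^{-\alpha/16}\,\beta_0^{-1/2}
\end{equation}
(Appendices~\ref{appx:monotone} and~\ref{appx:adaptive}).
\end{theorem}

\begin{theorem}\label{thm:beta}
The following bounds hold (Appendix~\ref{appx:beta}).
\begin{enumerate}
\item[(a)] If $\Phi$ is any pure state of at most $2N$ qubits distributed among the blocks, then
$\beta(\Phi)\le\exp(-m4^{-N/m}/10)$.
\item[(b)] For a tree with $r_e$ pairs on link $e$, we have
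$\beta(\Phi_G)\le\exp(-\sum_e2^{-r_e}/10)$.
\item[(c)] For a ring of $m\ge3$ blocks with $r$ pairs on each link, we have
$\beta(\Phi_G)\le\exp(-\lfloor m/(2^r+1)\rfloor/304)$.
\end{enumerate}
\end{theorem}

Combining these theorems with Eq.~\eqref{eq:mom} determines the optimal number of copies $T^\star$. For $m\ge12$, there are universal constants $C_1,C_2>0$ such that
\begin{equation}\label{eq:tradeoff}
    C_1\,e^{C_1\mu-\alpha/16}\le T^\star\le C_2\,e^{C_2\mu},
    \qquad
    \mu=\begin{cases}
    m\,4^{-N/m}, & \text{$N$ pairs placed optimally},\\[2pt]
    \sum_e2^{-r_e}, & \text{a tree},\\[2pt]
    m\,2^{-r}, & \text{a ring}.
    \end{cases}
\end{equation}
By part (a), the first case is unchanged if the Bell pairs are replaced by an arbitrary entangled state on the same total number of qubits. Even a polynomial number of copies, $T=m^{\mathcal O(1)}$, requires $(\frac12-o(1))\,m\log_2m$ pairs per copy when $\alpha=\mathcal O(1)$.

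For $N=0$, the exponent in the lower bound is $m/20-m/(16d)$, which is positive for every $k\ge1$. Thus exponential growth in the number of blocks cannot be avoided by feed-forward, by adapting between copies, or by changing the estimator.

\section{Discussion}

The worst-case factor $3^m$ of block shadows counts disconnected parts of the measurement. When the blocks share Bell pairs, the relevant parts are the clusters left after deleting each pair with probability $1/2$. This gives a criterion for every network. It also shows that about $\log_2m$ entangled ancillas per block are necessary and sufficient, independently of the block size. The pairs do not depend on the unknown state, so they can be generated and distilled before it is prepared.

Two gaps remain in the present results. We have not determined the optimal constant in the exponent, which for shadow schemes lies within the factor of two left by Theorem~\ref{thm:network}. For general estimators, we have matching bounds in the three cases of Eq.~\eqref{eq:tradeoff}, but not for every fixed network. An inequality $\beta(\Phi_G)\le Z(G)^{-\Omega(1)}$ would close that gap. It would also be interesting to know whether quantum memory inside each block, used to measure several copies jointly, can replace entanglement between blocks.

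\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{CK} G. Cho and D. Kim, Shallow randomized measurement in noisy quantum devices, arXiv:2504.15698.
\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang, Random unitaries in extremely low depth, Science \textbf{389}, 92 (2025).
\bibitem{COK} G. Cho, C. Oh, and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.
\bibitem{YCZ} Z. Yang, D. Chen, and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003.
\bibitem{GHYZ} W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, On the sample complexity of purity and inner product estimation, arXiv:2410.12712.
\bibitem{LW} C. Lancien and A. Winter, Distinguishing multi-partite states by local measurements, arXiv:1206.2884.
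\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{CMD} A. Caprotti, J. Morris, and B. Daki\'c, Optimising quantum tomography via shadow inversion, arXiv:2402.06727.
\bibitem{Hayden} P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter, and Z. Yang, Holographic duality from random tensor networks, JHEP \textbf{11}, 009 (2016).
\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn, On the random-cluster model. I, Physica \textbf{57}, 536 (1972).
\bibitem{HCY} H.-Y. Hu, S. Choi, and Y.-Z. You, Classical shadow tomography with locally scrambled quantum dynamics, Phys. Rev. Research \textbf{5}, 023027 (2023).
\bibitem{Sugita} A. Sugita, Moments of generalized Husimi distributions and complexity of many-body quantum states, J. Phys. A \textbf{36}, 9081 (2003).
\bibitem{MZ} F. Mintert and K. \.Zyczkowski, Wehrl entropy, Lieb conjecture, and entanglement monotones, Phys. Rev. A \textbf{69}, 022317 (2004).
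\bibitem{Ahle} T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, Oblivious sketching of high-degree polynomial kernels, Proc. SODA (2020).
\bibitem{KG} R. Kueng and D. Gross, Qubit stabilizer states are complex projective 3-designs, arXiv:1510.02767.
\end{thebibliography}

\appendix

\section{Preliminaries}

This appendix fixes notation and records the identities used in the proofs. For an operator $X$ on the blocks, $X_S$ is its partial trace onto the blocks in $S$. For $\pi\in S_t$, the operator $W_\pi$ permutes $t$ copies of a space, and $|\pi|$ is $t$ minus the number of cycles of $\pi$. We use the fact that multiqubit stabilizer states form a projective $3$-design~\cite{KG}: their first three moments agree with those of Haar-random states.

\subsection{Gaussian vectors}

A standard complex Gaussian vector $g\in\mathbb C^q$ satisfies $\E\proj g=I$. Wick's formula reads
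\begin{equation}\label{eq:wick}
    \E\big[\proj g^{\otimes t}\big]=\sum_{\pi\in S_t}W_\pi .
\end{equation}
We can write $g=\sqrt s\,u$, where $u$ is uniform on the unit sphere and $s$ is an independent Gamma variable of shape $q$ and scale $1$. Define
\begin{equation}
    \gamma(q)=\E\sqrt{s/q}=\frac{\Gamma(q+1/2)}{\sqrt q\,\Gamma(q)} .
\end{equation}
We have $\gamma(q)\to1$ as $q\to\infty$, and $\gamma(q+1)^2/\gamma(q)^2=1+1/(4q(q+1))$. Multiplying these ratios gives $1+1/(4q)\le\gamma(q)^{-2}\le e^{1/(4q)}$. Since $\ln(1+1/(4q))\ge1/(5q)$ for $q\ge1$,
\begin{equation}\label{eq:gamma}
    e^{-1/(8q)}\le\gamma(q)\le e^{-1/(10q)} .
\end{equation}

\subsection{Bell pairs and clusters}

Apply $W_\pi$ and $W_\sigma$ to the two sides of $t$ copies of a Bell pair. The expectation value is $2^{-t}\Tr(W_\pi^{\mathsf T}W_\sigma)=2^{-|\pi^{-1}\sigma|}$. Hence
\begin{equation}\label{eq:bell}
    \bra{\Phi_G}^{\otimes t}\bigotimes_{i=1}^mW_{\pi_i}\ket{\Phi_G}^{\otimes t}
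    =\prod_{\{i,j\}\in G}2^{-|\pi_i^{-1}\pi_j|},
\end{equation}
where edges are counted with multiplicity.

Color the blocks with $x$ colors. A coloring is constant on each cluster exactly when all edges between different colors have been deleted. Counting such colorings gives the Fortuin--Kasteleyn identity~\cite{FK}
\begin{equation}\label{eq:FK}
    \E[x^c]=\sum_{\text{colorings}}2^{-\#\{\text{edges between different colors}\}} .
\end{equation}
The case $x=2$ is Eq.~\eqref{eq:Z}.

\subsection{Assisted measurements}\label{appx:refine}

We refine an LOCC measurement by recording all local Kraus labels, and by letting each block finally measure all of its remaining systems in a fixed basis. This loses no information. Each refined outcome $y$ corresponds to a product vector $\bigotimes_i\ket{x_{y,i}}$ on the data and the resource. On the data alone, it corresponds to the unnormalized vector
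\begin{equation}
    \ket{\phi_y}=\bra\Phi\bigotimes_i\ket{x_{y,i}},
    \qquad
    \sum_y\proj{\phi_y}=I .
\end{equation}
We omit zero vectors. If the outcomes or the shared randomness are continuous, sums over $y$ are integrals.

The vector $\phi_y$ is obtained from the complex conjugate of $\Phi$ by a linear map on each block. Such maps cannot increase Schmidt rank. For $\Phi=\Phi_G$, it follows that
\begin{equation}\label{eq:rank}
    \operatorname{rank}\,(\proj{\phi_y})_S\le2^{\cut(S)}\qquad\text{for all }S\subseteq[m].
\end{equation}

\section{Proofs of key results}

\subsection{Upper bound in Theorem~\ref{thm:network}}\label{appx:upper}

\begin{proof}
Put $\omega=\rho\otimes\proj{\Phi_G}$ and $X=O\otimes\proj{\Phi_G}$, so that $\Tr(O\hat\rho)=\Tr(X\hat\omega)$. The second moment of this estimator has degree at most three in the measured projector of each block. We may therefore replace the Clifford gates by Haar-random gates.

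Consider random vectors $(g_1,\ldots,g_m)$ whose density with respect to independent standard Gaussians is $\Tr(\omega\bigotimes_i\proj{g_i})$. Write $g_i=\sqrt{s_i}\,u_i$. The density factorizes as $\prod_is_i$ times a function of the directions. Thus $(u_1,\ldots,u_m)$ has the law of the measured vectors, and the $s_i$ are independent of them, with Gamma laws of shape $q_i+1$. Consequently,
\begin{equation}
    \hat\omega=\E\Big[\bigotimes_i\big(\proj{g_i}-I\big)\ \Big|\ u_1,\ldots,u_m\Big].
\end{equation}
Jensen's inequality gives
\begin{equation}
    \E\big[\Tr(X\hat\omega)^2\big]\le\Tr\Big[(\omega\otimes X\otimes X)\bigotimes_iR_i\Big],
\end{equation}
where, for a standard Gaussian $g\in\mathbb C^{q_i}$, Eq.~\eqref{eq:wick} yields
\begin{align}
    R_i&=\E\big[\proj g\otimes(\proj g-I)^{\otimes2}\big]\notag\\
    &=\sum_{\pi\in S_3}W_\pi-(I+W_{(12)})-(I+W_{(13)})+I
    =W_{(23)}+W_{(123)}+W_{(132)} .
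\end{align}
Expand the product over blocks. Let $A$, $B$ and $C$ be the sets of blocks that receive $(23)$, $(123)$ and $(132)$, respectively. Each term is the product of a data factor and an ancilla factor.

In the data factor, $\rho$ is traced over $A$. Every remaining index joins two different tensors among $\rho_{B\cup C}$ and the two copies of $O$. Grouping the indices by the pair of tensors they join writes this factor as $\Tr(M_1M_2M_3)$, where the matrices are rearrangements of the entries of these three tensors. Its absolute value is at most
\begin{equation}
    \|M_1\|_2\|M_2\|_2\|M_3\|_2=\|\rho_{B\cup C}\|_2\|O\|_2^2\le\|O\|_2^2 .
\end{equation}
The ancilla factor is given by Eq.~\eqref{eq:bell}. An edge between $A$ and $B\cup C$ contributes $1/2$, an edge between $B$ and $C$ contributes $1/4$, and all other edges contribute $1$. Therefore,
\begin{equation}
    \|O\|_{\rm sh}^2\le\|O\|_2^2\sum_{B\cap C=\emptyset}2^{-\cut(B)-\cut(C)} .
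\end{equation}
Dropping the disjointness condition bounds the sum by $Z(G)^2$. Replacing each $1/4$ by $1/2$ and using Eq.~\eqref{eq:FK} bounds it by $\E[3^c]$.
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:network}}\label{appx:lower}

\begin{proof}
Suppose that a scheme satisfies $\|O\|_{\rm sh}^2\le K\|O\|_2^2$ for all Hermitian $O$. Refine it as in Appendix~\ref{appx:refine}, keeping the original snapshots. By unbiasedness, the map $X\mapsto\sum_y\bra{\phi_y}X\ket{\phi_y}\hat\rho_y$ is the identity on the $D^2$-dimensional space of operators. Taking its trace, and the trace of the completeness relation, gives
\begin{equation}
    \sum_y\bra{\phi_y}\hat\rho_y\ket{\phi_y}=D^2,
    \qquad
    \sum_y\|\phi_y\|^2=D .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:D3}
    \sum_y\frac{\bra{\phi_y}\hat\rho_y\ket{\phi_y}^2}{\|\phi_y\|^2}\ge D^3 .
\end{equation}

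Splitting an operator into Hermitian and anti-Hermitian parts shows that $\E|\Tr(O\hat\rho)|^2\le K\|O\|_2^2$ holds for non-Hermitian $O$ as well. Take $\rho=\proj u$ and $O=\ket u\!\bra j$, and sum over an orthonormal basis $\{\ket j\}$. This gives
\begin{equation}
    DK\ge\sum_y|\ip u{\phi_y}|^2\,\bra u\hat\rho_y^2\ket u .
\end{equation}
Now let $u$ be a product of independent Haar-random block states. The second moment of each factor is $(I+W_{(12)})/(d(d+1))$, so averaging yields
\begin{equation}\label{eq:avg}
    DK\ge\frac1{(d(d+1))^m}\sum_y\sum_{S\subseteq[m]}\Tr\big[(\proj{\phi_y})_S\,(\hat\rho_y^2)_S\big].
\end{equation}

Fix $y$ and $S$, and put $\ket{\phi'}=\hat\rho_y\ket{\phi_y}/\|\phi_y\|$. Then $\hat\rho_y^2\ge\proj{\phi'}$. Reshape $\phi_y$ and $\phi'$ into matrices $M$ and $M'$ whose rows are indexed by the blocks in $S$. By Eq.~\eqref{eq:rank}, $M^\dagger M'$ has rank at most $2^{\cut(S)}$. Hence
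\begin{align}
    \Tr\big[(\proj{\phi_y})_S(\hat\rho_y^2)_S\big]
    &\ge\Tr(MM^\dagger M'M'^\dagger)=\|M^\dagger M'\|_2^2\notag\\
    &\ge2^{-\cut(S)}\,|\Tr M^\dagger M'|^2
    =2^{-\cut(S)}\,\frac{\bra{\phi_y}\hat\rho_y\ket{\phi_y}^2}{\|\phi_y\|^2}.
\end{align}
Substituting into Eq.~\eqref{eq:avg} and using Eq.~\eqref{eq:D3}, we obtain
\begin{equation}
    K\ge\frac{D^2\,Z(G)}{(d(d+1))^m}=(1+1/d)^{-m}Z(G)\ge e^{-\alpha}Z(G).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}\label{appx:budget}

\begin{proof}
For the lower bound, use $\cut(S)\le\sum_{i\in S}\deg i$ and $\sum_i\deg i\le m\Delta$. Since $x\mapsto\ln(1+2^{-x})$ is convex and decreasing,
\begin{equation}
    Z(G)\ge\prod_i\big(1+2^{-\deg i}\big)\ge(1+2^{-\Delta})^m\ge2^{\,m2^{-\Delta}} .
\end{equation}
Theorem~\ref{thm:network} gives the claim.

For the upper bound, let $r=\lfloor\Delta/6\rfloor$ and $p=2^{-r}$. The stated network has $3m$ links of $r$ pairs each, so it uses at most $N$ pairs. By Theorem~\ref{thm:network}, it is enough to prove
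\begin{equation}\label{eq:range3}
    Z(G)\le2\exp(95mp^6).
\end{equation}
If $p\ge1/2$, this follows from $Z(G)\le2^m$. Assume that $p\le1/4$.

Given $S$, call a gap between consecutive blocks a \emph{wall} if exactly one of the two blocks lies in $S$. The walls determine $S$ up to complementation, and a link is cut exactly when it spans an odd number of walls. Join walls at cyclic distance at most two, and call the resulting connected sets \emph{groups}. A link spans at most three consecutive gaps, so all the walls it spans lie in one group. We assign each cut link to that group.

We claim that a group of $s$ walls is assigned at least $\max\{s,6\}$ links. The links of length one give $s$ of them. If $s=1$, the wall is spanned by $1+2+3=6$ cut links. If $2\le s\le5$, the group lies within nine consecutive gaps. Since $m\ge12$, it has a first and a last wall. For each length $j\in\{1,2,3\}$, consider the link whose last gap is the first wall and the link whose first gap is the last wall. Each spans exactly one wall, and these six links are distinct. This proves the claim.

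A group of $s$ walls is specified by a starting gap and $s-1$ steps of length one or two. There are thus at most $m2^{s-1}$ possible groups of that size. Summing over all sets of groups, without requiring them to be compatible, gives
\begin{equation}
    Z(G)\le2\exp\Big(m\sum_{s\ge1}2^{s-1}p^{\max\{s,6\}}\Big).
\end{equation}
The sum equals $63p^6+64p^7/(1-2p)\le95p^6$, which proves Eq.~\eqref{eq:range3}.
\end{proof}

\subsection{Monotonicity of $\beta$}\label{appx:monotone}

\begin{lemma}\label{lem:monotone}
If an LOCC protocol maps $\Psi$ to unnormalized pure branches $\{\Psi_y\}$, then $\sum_y\beta(\Psi_y)^2\le\beta(\Psi)^2$.
\end{lemma}

\begin{proof}
By induction, it suffices to treat Kraus operators $\{A_y\}$ on one block $i$, with $\sum_yA_y^\dagger A_y=I$. Let $v$ be the random vector on block $i$ obtained by contracting $\Psi$ with the Gaussian vectors of all other blocks. Averaging over the Gaussian vector on block $i$ gives $\beta(A_y\Psi)=\gamma(1)\,\E\|A_yv\|$. By Minkowski's inequality,
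\begin{equation}
    \Big(\sum_y\big(\E\|A_yv\|\big)^2\Big)^{1/2}\le\E\Big(\sum_y\|A_yv\|^2\Big)^{1/2}=\E\|v\| .\qedhere
\end{equation}
\end{proof}

Measuring a unit vector $\Phi$ in a product basis leaves product branches. Lemma~\ref{lem:monotone} therefore implies
\begin{equation}\label{eq:betamin}
    \beta(\Phi)\ge\gamma(1)^m=(\sqrt\pi/2)^m\ge D^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $\{\phi_y\}$ be a refined measurement assisted by $\Phi$, and let $u$ be a product of independent Haar-random block states. Then
\begin{equation}
    \sum_y\big(\E_u|\ip u{\phi_y}|\big)^2\le e^{\alpha/4}\beta(\Phi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let each block prepare a maximally entangled state of two local $d$-dimensional registers, and use one register as the input of the measurement. This is an LOCC protocol starting from $\Phi$. Its branch on the unmeasured registers is $\overline{\phi_y}/\sqrt D$. Complex conjugation preserves $\beta$, so Lemma~\ref{lem:monotone} gives $\sum_y\beta(\phi_y)^2\le D\beta(\Phi)^2$. Separating the lengths and directions of the Gaussian vectors gives
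\begin{equation}
    \beta(\phi_y)=\sqrt D\,\gamma(d)^m\,\E_u|\ip u{\phi_y}| .
\end{equation}
Finally, $\gamma(d)^{-2m}\le e^{\alpha/4}$ by Eq.~\eqref{eq:gamma}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{appx:adaptive}

\begin{proof}
Put $b=e^{\alpha/8}\beta_0$. We must show that $T\ge1/(6\sqrt b)$. Every successful protocol has $T\ge1$, so we may assume $b\le1/32$. Equation~\eqref{eq:betamin} gives $D^{-1/2}\le b$.

Let $L=\lceil T/b\rceil$, and draw $L$ independent products $u_1,\ldots,u_L$ of uniformly random unit block vectors. Following Ref.~\cite{GHO}, we compare their superposition with their mixture:
\begin{equation}
    w=\frac1{\sqrt L}\sum_ju_j,
    \qquad
    \psi=\frac w{\|w\|},
    \qquad
    \tau=\frac1L\sum_j\proj{u_j}.
\end{equation}
For fixed $u_1,\ldots,u_L$, let $\mathrm{TV}$ be the total variation distance between the complete refined records obtained from the inputs $\psi$ and $\tau$.

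\emph{Lower bound on the distance.} We have $\E\|\tau\|_2^2\le1/L+1/D$, with $L\ge32$ and $D\ge1024$. By Markov's inequality, $\|\tau\|_2<1/2$ with probability at least $3/4$. In that event, the two inputs have fidelities $1$ and less than $1/2$ with the target $\psi$. Testing whether the output is at least $3/4$ then shows that $\mathrm{TV}\ge1/3$. Hence
\begin{equation}\label{eq:TVlow}
    \E[\mathrm{TV}]\ge\tfrac14 .
\end{equation}

\emph{Upper bound on the distance.} Couple the two experiments until their outcomes first differ. This gives $\E[\mathrm{TV}]\le\sum_{t=1}^T\E[\delta_t]$, where
\begin{equation}
    \delta_t=\frac12\sum_y\big|\bra{\phi_y}(\proj\psi-\tau)\ket{\phi_y}\big|.
\end{equation}
Here $\{\phi_y\}$ is the measurement chosen in round $t$, and the history is generated with input $\tau$. Since $\|\proj\psi-\proj w\|_1=\big|\|w\|^2-1\big|$,
\begin{equation}\label{eq:delta}
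    \delta_t\le\frac12\big|\|w\|^2-1\big|+\frac1{2L}\sum_y\sum_{j\ne l}|\ip{u_j}{\phi_y}|\,|\ip{u_l}{\phi_y}| .
\end{equation}
The $u_j$ have independent uniform phases, and $\E|\ip{u_j}{u_l}|^2=1/D$ for $j\neq l$. Thus $\E(\|w\|^2-1)^2\le1/D$, and the first term has mean at most $b/2$.

For the second term, prepare each copy of $\tau$ by choosing a uniform index $j$ and supplying $u_j$. Let $J$ be the set of indices used before round $t$, so that $|J|\le T$. Condition on the earlier indices, the vectors $(u_j)_{j\in J}$, and the history. The measurement in round $t$ is then fixed, while the vectors with $j\notin J$ are still independent and have their original law. Define
\begin{equation}
    s_y=\sum_{j\in J}|\ip{u_j}{\phi_y}|,
    \qquad
    a_y=\E_u|\ip u{\phi_y}| .
\end{equation}
Completeness gives $\|s\|_{\ell_2}\le T$, and Lemma~\ref{lem:overlap} gives $\|a\|_{\ell_2}\le b$. Since only distinct indices occur, the conditional mean of the second term in Eq.~\eqref{eq:delta} is at most
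\begin{equation}
    \frac1{2L}\sum_y(s_y+La_y)^2\le\frac{(T+Lb)^2}{2L}\le\frac92\,Tb ,
\end{equation}
where we used $T\le Lb\le2T$. Summing over the rounds gives $\E[\mathrm{TV}]\le5T^2b$. Together with Eq.~\eqref{eq:TVlow}, this yields $T\ge(20b)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:beta}}\label{appx:beta}

\begin{lemma}\label{lem:sequential}
Suppose that for each $i$ there is a set $S_i$ with $i\in S_i\subseteq\{1,\ldots,i\}$ across which the unit vector $\Phi$ has Schmidt rank at most $\chi_i$. Then
\begin{equation}
    \beta(\Phi)\le\prod_i\gamma(\chi_i)\le\exp\Big(-\frac1{10}\sum_i\frac1{\chi_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the contraction of $\Phi$ with $g_1,\ldots,g_i$, so that $\beta(\Phi)=\E\|\Phi_m\|$. Contractions on individual blocks do not increase the Schmidt rank across $S_i$. In $\Phi_{i-1}$, the only remaining block of $S_i$ is $i$. Its normalized reduced state therefore has at most $\chi_i$ nonzero eigenvalues $p_1,\ldots,p_{\chi_i}$. For independent standard complex Gaussians $z_j$,
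\begin{equation}
    \E_{g_i}\|\Phi_i\|=\|\Phi_{i-1}\|\;\E\Big(\sum_{j=1}^{\chi_i}p_j|z_j|^2\Big)^{1/2}\le\gamma(\chi_i)\|\Phi_{i-1}\|.
\end{equation}
The inequality holds because the expectation is a symmetric concave function of $p$, and is thus largest at the uniform distribution. Iterating and applying Eq.~\eqref{eq:gamma} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
(a) If block $i$ holds $a_i$ qubits of $\Phi$, take $S_i=\{i\}$ and $\chi_i=2^{a_i}$. Convexity gives $\sum_i2^{-a_i}\ge m2^{-2N/m}$.

(b) Root the tree and order the blocks so that children precede their parents. Let $S_i$ be the subtree rooted at $i$. If $e$ is the link from $i$ to its parent, then $\chi_i=2^{r_e}$. The factor belonging to the root is at most one.

(c) Put $\chi=2^r$. Choose $\lfloor m/(\chi+1)\rfloor$ arcs of $\chi$ consecutive blocks, each followed by at least one unused block. For an arc $J$, let
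\begin{equation}
    F_J=\Big\|\Big(\bigotimes_{i\in J}\bra{g_i}\Big)\ket{\Phi_G}\Big\|^2 .
\end{equation}
No Bell pair touches two arcs. After all arcs are contracted, the remaining vector therefore has squared norm $\prod_JF_J$, and the $F_J$ are independent. Since $\beta(\Psi)\le\|\Psi\|$ for every $\Psi$,
\begin{equation}\label{eq:arcs}
    \beta(\Phi_G)\le\prod_J\E\sqrt{F_J}.
\end{equation}

Fix an arc and write $F=F_J$. Equations~\eqref{eq:wick} and~\eqref{eq:bell} give
\begin{equation}
    \E F^t=\sum_{\pi_1,\ldots,\pi_\chi\in S_t}\ \prod_{i=0}^{\chi}\chi^{-|\pi_i^{-1}\pi_{i+1}|},
    \qquad \pi_0=\pi_{\chi+1}=\mathrm{id}.
\end{equation}
In particular, $\E F=1$. For $t=2$, keep the identity configuration and those in which the swaps form one interval. For $t=3$, bound the last link factor by one and sum over the permutations successively. This gives
\begin{equation}
    \E F^2\ge1+\binom{\chi+1}2\chi^{-2}\ge\frac32,
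    \qquad
    \E F^3\le\Big(1+\frac3\chi+\frac2{\chi^2}\Big)^{\chi}\le e^3 .
\end{equation}
Using $(\sqrt F+1)^2\le2(F+1)$, we find
\begin{equation}
    \E\big[(F-1)^2(\sqrt F+1)^2\big]\le2(\E F^3-\E F^2)<38 .
\end{equation}
The Cauchy--Schwarz inequality now implies
\begin{equation}
    \tfrac14\le\big(\E(F-1)^2\big)^2\le38\,\E(\sqrt F-1)^2=76\,\big(1-\E\sqrt F\big).
\end{equation}
Hence $\E\sqrt F\le1-1/304$, and Eq.~\eqref{eq:arcs} completes the proof.
\end{proof}

\end{document}
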